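# Randomized Sobolev gradients for high-dimensional reaction–diffusion systems with non-Lipschitz monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Dirichlet problems for systems $-\Delta u+q(x,u)=0$ of $m$ equations on a bounded convex domain in $\mathbf R^d$, where $q$ is continuous and monotone in $u$. No modulus of continuity, potential or comparison principle is assumed. For normalized data bounded by $B$, we show that a point value of the solution can be computed with root mean square error $\varepsilon$ in $(d+m)\exp(C\log^3(B/\varepsilon))$ operations, where $C$ is an absolute constant. The method is a Sobolev gradient iteration whose inner product is realized on a random tree. Its contraction factor does not depend on the smoothness of the reaction. For quasisymmetric reactions, which include the fractional powers of dead-core problems, a second iteration has expected cost $(d+m)(B/\varepsilon)^p$, where $p$ depends only on the quasisymmetry constant.

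**Keywords.** Sobolev gradients, monotone elliptic systems, non-Lipschitz nonlinearity, curse of dimensionality

## 1 Introduction

Stationary states of $m$ diffusing and reacting species are described by problems of the form

$$-\Delta u+q(x,u)=0\ \text{ in }\Omega,\qquad u_{|\partial\Omega}=0, \tag{1.1}$$

where $\Omega\subset\mathbf R^d$, $u:\Omega\to\mathbf R^m$, and the source is included in $q$. Reactions of fractional order, such as $|u|^{\gamma-1}u$ with $0<\gamma<1$, are monotone but not Lipschitz continuous.

The Sobolev gradient method [17] reduces (1.1) to a sequence of linear problems. Its convergence is established in the Sobolev space, and hence does not depend on a mesh. Karátson [13] showed that the method tolerates non-Lipschitz reactions. For scalar problems with Hölder exponent $\gamma$ he obtained the order $n^{-\gamma/(\gamma+1)}$, and he indicated the extension to gradient systems. Linear convergence was obtained there only under additional positivity assumptions. The later bounds of Chen, Kelley and Wang [6] for gradient methods with Hölder terms are also algebraic.

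The gap between linear and algebraic convergence becomes decisive when $d$ is large. A grid is then unavailable, but the linear problems can be solved by sampling. Each step samples the previous one, so the cost is exponential in the number of steps. This is the mechanism of multilevel Picard methods [12], which have polynomial cost in $d$ and $1/\varepsilon$ for Lipschitz reactions and for certain locally Lipschitz ones [2]. In the elliptic result of Beck, Gonon and Jentzen [1], the exponent depends on the Lipschitz constant. Branching diffusions [11] need a smallness condition. If a Hölder reaction is regularized and Picard iteration is applied, the resulting bound is exponential in a power of $1/\varepsilon$. The bound of Chen and Goldberg [7] for the related scalar problem of optimal stopping has the same form.

In this paper we show that this exponential growth is not caused by the lack of smoothness. Let $\Omega$ be bounded and convex, and let the data be normalized and bounded by $B$ as in Assumptions 2.1. We prove two results on computing $u(x_0)$ with root mean square error $\varepsilon$.

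- For every continuous monotone reaction, $(d+m)\exp(C\log^3(B/\varepsilon))$ operations suffice, with an absolute constant $C$ (Theorem 5.1).
- If the reaction is also quasisymmetric, as sums of powers are, the expected cost is at most $(d+m)(B/\varepsilon)^p$, where $p$ depends only on the quasisymmetry constant (Theorem 5.2).

Our emphasis is on systems. Monotone systems need not have ordered solutions or an energy, and the iterations below use neither.

The main idea is to evaluate the reaction implicitly at the leaves of a random tree, and to couple the leaves by a multilevel Sobolev inner product. A tree with only four children per vertex reproduces the Sobolev norm in expectation, up to a logarithmic factor. Consequently $O(\log^2(B/\varepsilon))$ steps suffice for any monotone reaction. The inner product is related to the multilevel norms of Bramble, Pasciak and Xu [3]. Tree preconditioners that retain nonlinear vertex terms were used by Chen, Peng and Wang [5] for scalar problems on explicitly given graphs.

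After formulating the problem in Section 2, we study the tree in Section 3 and the iteration in Section 4. The cost estimates are derived in Section 5.

## 2 The problem and its well-posedness

Let problem (1.1) satisfy the following

**Assumptions 2.1.**

(i) $\Omega\subset\mathbf R^d$ is a bounded convex domain, and the solution of $-\Delta\psi=1$, $\psi_{|\partial\Omega}=0$ satisfies $\psi\le1$;

(ii) $q:\Omega\times\mathbf R^m\to\mathbf R^m$ is Borel measurable, continuous in its second variable, and bounded on bounded sets;

(iii) $(q(x,\xi)-q(x,\xi'))\cdot(\xi-\xi')\ge0$ for all $x,\xi,\xi'$;

(iv) $|q(x,0)|\le\frac12$, and $|q(x,\xi)|\le B$ for $|\xi|\le2$, where $B\ge1$ is given.

The bounds on $\psi$ and $q(x,0)$ are normalizations, obtained by rescaling $x$ and $u$. For instance, (i) holds for the ball of radius $\sqrt{2d}$.

By an *operation* we mean an evaluation of $q$, a test of membership in $\Omega$, the generation of a uniform or Gaussian random number, or an arithmetic operation, comparison or elementary function on real numbers.

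**Example.** The problem $-\Delta c+\lambda|c|^{\gamma-1}c=0$, $c_{|\partial\Omega}=c_0$, takes the form (1.1) for $u=c-c_0$. For $0<\gamma<1$ and large $\lambda$, the solution $c$ vanishes on an open set, the dead core. Our assumptions also admit the Cantor function mentioned in [13], as well as couplings $Mu$ with a skew-symmetric matrix $M$.

We first pass to the whole space, where sampling is exact. We use Kato's inequality in the following form. If $v$ and $\Delta v$ are locally bounded, then $-\Delta|v|\le-\Delta v\cdot v/|v|$ in distributions, the right-hand side being zero where $v=0$.

**Proposition 2.1** *Problem* (1.1) *has a unique bounded weak solution $u$. For $0<\kappa\le\frac12$, let $\tilde q=q$ on $\Omega$ and $\tilde q(x,\xi)=\kappa^{-3}\xi$ outside $\Omega$. Then $-\Delta\tilde u+\kappa\tilde u+\tilde q(x,\tilde u)=0$ has a bounded solution on $\mathbf R^d$, with $|\tilde u|\le1$ on $\mathbf R^d$ and $|\tilde u-u|\le2\kappa$ on $\Omega$.*

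PROOF. Replace the reaction by its Yosida approximation $(I-(I+\lambda q)^{-1})/\lambda$. This is monotone and is bounded in norm by $|q|$, see [4]. Since $(I+\lambda q)^{-1}$ is nonexpansive, both regularized problems are solved by a contraction in the maximum norm. Kato's inequality bounds the solutions by $\psi/2$ and $1/(2\kappa)$, respectively, so their Laplacians are bounded uniformly in $\lambda$. A subsequence converges locally uniformly as $\lambda\to0$, and the limits are solutions by (ii). Uniqueness follows from Kato's inequality and (iii).

Let $x\notin\Omega$. Choose an affine function $\ell$ with $|\nabla\ell|=1$, $\ell>0$ on $\Omega$, and $\ell(x)\le0$. Then

$$-\Delta|\tilde u|+(\kappa+\kappa^{-3}\mathbf 1_{\ell\le0})|\tilde u|\le\tfrac12\mathbf 1_{\ell>0}.$$

A bounded supersolution is given by $\frac1{2\kappa}\big(1-(1-\kappa^2)e^{-\sqrt\kappa\,\ell}\big)$ for $\ell>0$ and by $\frac\kappa2\exp(\kappa^{-3/2}\ell)$ for $\ell\le0$. Indeed, this function is continuous, and its derivative jumps downwards at $\ell=0$. Hence $|\tilde u|\le\kappa/2$ outside $\Omega$.

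In $\Omega$ we have $-\Delta|\tilde u|\le\frac12$, so $|\tilde u|\le1$. Then $-\Delta|\tilde u-u|\le\kappa$, which yields $|\tilde u-u|\le\kappa/2+\kappa\psi$. ∎

Let $0<\varepsilon\le\frac12$. We choose $\kappa=\varepsilon/4$ and rescale $x$ by $\sqrt\kappa$. It remains to approximate, with error $\varepsilon/2$, a point value of the solution of

$$-\Delta u+u+f(x,u)=0\quad\text{in }\mathbf R^d, \tag{2.1}$$

where $f(x,\xi)=\kappa^{-1}\tilde q(x/\sqrt\kappa,\xi)$. Here $f$ is monotone and, with $A:=2B\kappa^{-4}$,

$$|u|\le1,\qquad |f(x,\xi)|\le A\quad(|\xi|\le2). \tag{2.2}$$

Since $A$ is polynomial in $B/\varepsilon$, it suffices to bound the cost of accuracy $\varepsilon$ for (2.1) in terms of $A/\varepsilon$. From now on $u$ denotes the solution of (2.1).

Throughout, $Y$ is a standard Gaussian vector in $\mathbf R^d$. For a bounded function $F$, Bessel's inequality applied to $\nabla e^{t\Delta}F(x)=(2t)^{-1/2}\mathbf E[F(x+\sqrt{2t}Y)\otimes Y]$ gives $|\nabla e^{t\Delta}F|\le(2t)^{-1/2}\sup|F|$ in the Frobenius norm. As $u=-\int_0^\infty e^{-t}e^{t\Delta}f(\cdot,u)\,dt$, we obtain

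$$|\nabla u|\le2A,\qquad|\Delta u|\le2A. \tag{2.3}$$

## 3 Some results on Sobolev norms on random trees

Let $\nu$ be the law of $Y$, and let $H=L^2(\nu;\mathbf R^m)$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $L=-\Delta+y\cdot\nabla+1$ is self-adjoint in $H$, and $L\ge1$.

Fix $J\ge1$, and set $\mu=2^J$, $b_j=\exp(-2^{-j})$, $P_j=\exp(-2^{-j}L)$. We call the random point $b_jy+(1-b_j^2)^{1/2}Y$ a *$j$-step* from $y$. These steps are reversible with respect to $\nu$. By Mehler's formula, $P_jv(y)$ is $b_j$ times the expectation of $v$ after a $j$-step from $y$.

We use the Sobolev inner product with frequencies truncated at $\mu$:

$$(v,w)_\mu:=\langle L_\mu v,w\rangle,\qquad L_\mu:=\mu(I-P_J).$$

The symbol $\mu(1-e^{-\lambda/\mu})$ lies between $\frac12\min(\lambda,\mu)$ and $\min(\lambda,\mu)$. It increases with $\mu$, and it differs from $\lambda$ by at most $\lambda^2/(2\mu)$. Hence

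$$\tfrac12\le L_\mu\le L,\qquad 2^j(I-P_j)\le L_\mu\ \ (j\le J),\qquad (L-L_\mu)^2L_\mu^{-1}\le\tfrac2\mu L^2. \tag{3.1}$$

Consider the rooted tree of depth $J$ in which every inner vertex has four children. It has $\mu^2$ leaves. Attach a point $Y_o$ with law $\nu$ to the root $o$. To each vertex $p$ of depth $|p|=j\ge1$, attach an independent $j$-step $Y_p$ from the point of its parent $p^-$. Every $Y_p$ then has law $\nu$.

For vectors $c=(c_\ell)$ with entries in $\mathbf R^m$, indexed by the leaves, let

$$[c,c']:=\mu^{-2}\sum_\ell c_\ell\cdot c'_\ell,\qquad [c]^2:=[c,c].$$

Define a symmetric matrix $S$ by

$$[Sc,c]:=\min\Big\{|c_o|^2+\sum_{j=1}^J2^j\,4^{-j}\sum_{|p|=j}|c_p-b_jc_{p^-}|^2\Big\}, \tag{3.2}$$

where the minimum is over the values at the inner vertices. This matrix depends only on $J$, acts on each component separately, and is computed by Gaussian elimination. Choosing zero at the inner vertices shows that $0\le S\le\mu$.

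For $v\in H$ we write $v_Y:=(v(Y_\ell))_\ell$. For a square integrable random leaf vector $c$, we define $\bar c\in H$ by

$$\langle\bar c,v\rangle=\mathbf E[c,v_Y]\qquad(\forall v\in H).$$

**Lemma 3.1** *For all $v\in H$ and all such $c$,*

$$\mathbf E[Sv_Y,v_Y]\le2(J+1)\|v\|_\mu^2,\qquad \|\bar c\|_\mu^2\le10\,\mathbf E[Sc,c].$$

*In the second estimate, $c$ may depend arbitrarily on all points of the tree and on further random variables.*

PROOF. For the first estimate, insert $v(Y_p)$ at all vertices in (3.2). The root contributes $\|v\|^2\le2\|v\|_\mu^2$ in expectation. Level $j$ contributes

$$2^j\big((1+b_j^2)\|v\|^2-2\langle P_jv,v\rangle\big)\le2\cdot2^j\langle(I-P_j)v,v\rangle\le2\|v\|_\mu^2 .$$

For the second estimate, extend $c$ by the minimizer in (3.2). Let $g_p=c_p-b_jc_{p^-}$ for $|p|=j\ge1$, and $g_o=c_o$. Given $v\in H$ and $|p|=j$, let $\hat v_p$ be $b_{j+1}\cdots b_J$ times the average of $v(Y_\ell)$ over the leaves below $p$. Expanding each $c_\ell$ along its path to the root gives

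$$[c,v_Y]=\sum_{j=0}^J4^{-j}\sum_{|p|=j}g_p\cdot\hat v_p .$$

By the Cauchy–Schwarz inequality,

$$\langle\bar c,v\rangle^2\le\mathbf E[Sc,c]\,\sum_{j=0}^J2^{-j}e_j,\qquad e_j:=\mathbf E|\hat v_p|^2\quad(|p|=j).$$

Let $\Pi_j=P_{j+1}\cdots P_J$ and $\Pi_J=I$. Given $Y_p$, the variable $\hat v_p$ has mean $\Pi_jv(Y_p)$. For $j<J$ it is $b_{j+1}$ times the average of four conditionally independent, identically distributed terms. Thus $e_j\le\|\Pi_jv\|^2+\frac14e_{j+1}$ and $e_J=\|v\|^2$. It follows that

$$\sum_j2^{-j}e_j\le\sum_i2^{-i}\|\Pi_iv\|^2\sum_{j\le i}2^{j-i}\le2\sum_{i=0}^J2^{-i}\|\Pi_iv\|^2 .$$

For $i<J$, the symbol of $\Pi_i^2$ is at most $e^{-t_i}$, where $t_i=2^{-i}\lambda$. Moreover, $\sum_it_ie^{-t_i}\le\sum_i\min(t_i,t_i^{-1})\le4$. Therefore the symbol of $2\sum_i2^{-i}\Pi_i^2$ is at most $8/\lambda+2/\mu$. This gives

$$\langle\bar c,v\rangle^2\le10\,\mathbf E[Sc,c]\,\langle L_\mu^{-1}v,v\rangle .$$

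The choice $v=L_\mu\bar c$ completes the proof. ∎

## 4 Sobolev gradients on continuous and sampled level

### 4.1 Gaussian variables around a point

In high dimension an $L^2$ estimate does not control a point value. We therefore view the solution through Gaussian measures that shrink to the point $x_0$. Let

$$\rho(s)=\sqrt{2J}\,e^{-s},\qquad a(s)=\rho e^{-\rho^2/2},\qquad z(s,y)=a(s)\,u(x_0+\rho(s)y),$$

and define

$$\varphi(s,y,\xi)=a\rho^2f(x_0+\rho y,\ \xi/a).$$

The function $\varphi$ is monotone in $\xi$. By (2.2),

$$|z|\le a\le1,\qquad |\varphi|\le A\rho^3e^{-\rho^2/2}\le2A\quad(|\xi|\le2a),\qquad \|z(0)\|^2\le2Je^{-2J}\le\mu^{-1}. \tag{4.1}$$

**Lemma 4.1** *For every $T>0$, the function $z$ satisfies*

$$z'+Lz+\varphi(s,\cdot,z)=0\quad\text{on }(0,T),\qquad\int_0^T\big(\|z'\|^2+\|Lz\|^2\big)\,ds\le4A^2. \tag{4.2}$$

PROOF. For $w(s,y)=u(x_0+\rho y)$ we have $w'=-y\cdot\nabla w$ and $\Delta w=\rho^2(w+f)$. Since $a'/a=\rho^2-1$, this gives the equation for $z=aw$. It holds in the mild sense, by Mehler's formula and the identity $e^{t\Delta}u-u=\int_0^te^{t'\Delta}\Delta u\,dt'$.

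By (2.3), $\langle Lz(0),z(0)\rangle\le\sup_\rho(4A^2\rho^4+\rho^2)e^{-\rho^2}\le3A^2$. Further,

$$\int_0^T\|\varphi(s,\cdot,z)\|^2ds\le A^2\int_0^\infty\rho^5e^{-\rho^2}d\rho=A^2.$$

Expanding in eigenfunctions of $L$, we may integrate the identity

$$\|z'\|^2+\|Lz\|^2+\tfrac d{ds}\langle Lz,z\rangle=\|\varphi(s,\cdot,z)\|^2,$$

which proves the estimate. ∎

### 4.2 The iteration

Let $T$ be a positive integer, and assume $\mu\ge\max(T,2A)$. Set

$$\theta=\frac1{2(J+1)},\qquad\alpha=\frac\theta{20},\qquad h=\mu^{-4},\qquad s_i=ih .$$

The iterates are functions $v(s,y)$ with $|v|\le1$ that equal a function $v^i(y)$ on each interval $[s_i,s_{i+1})\subset[0,T)$. They are never stored. Each is represented by a *sampler*, that is, a randomized procedure which, given $(i,y)$, returns a vector of norm at most $1$ with expectation $v^i(y)$.

Given a sampler for $v$, draw the points of the tree and define leaf vectors by $Z^0=0$ and

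$$Z^{i+1}=\Pi^{i+1}(Z^i-hD^i),\qquad D^i=\theta S(Z^i-V)+\mu(V-V')+\varphi(\sigma,Y_\cdot,Z^i). \tag{4.3}$$

Here $\Pi^{i+1}$ projects each entry onto the ball of radius $a(s_{i+1})$, and $\varphi$ acts leafwise. The following variables are drawn afresh at every step:

- $\sigma$ is uniform on $[s_i,s_{i+1}]$;
- $V_\ell$ is a sample of $v^i(Y_\ell)$;
- $V'_\ell$ is $b_J$ times a sample of $v^i$ at a $J$-step from $Y_\ell$.

Since $|a'/a|\le2J$ and $2Jh\le\frac12$, we have $|Z^i_\ell|\le a(s_i)\le2a(\sigma)$. Thus (4.1) applies. The three terms of $D^i$ are bounded by $\mu$, $2\mu$ and $\mu$, so

$$[D^i]\le4\mu. \tag{4.4}$$

The next iterate is

$$(v^+)^i:=(1-\alpha)v^i+\alpha\,\overline{Z^i}. \tag{4.5}$$

In this step the diffusion residual $L_\mu v$ is explicit and is preconditioned by $\theta S$, while the reaction acts on the new unknown $Z$.

By the symmetry of the tree, $\overline{Z^i}(y)=\mathbf E(Z^i_\ell\mid Y_\ell=y)$ for any fixed leaf $\ell$. By reversibility, the tree conditioned on $Y_\ell=y$ is generated by taking steps from $y$ back to the root, and then forward along the other branches. Hence $v^+$ has the following sampler. With probability $1-\alpha$, call the sampler of $v$. Otherwise generate the conditioned tree, run (4.3), and return $Z^i_\ell$. This uses at most $2\mu^2T/h\le2\mu^7$ calls to the sampler of $v$.

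Let $|||v|||^2:=\int_0^T\|v(s)\|_\mu^2\,ds$.

**Proposition 4.1** *For every iterate $v$,*

$$|||z-v^+|||^2\le\Big(1-\frac\alpha2\Big)|||z-v|||^2+\frac{10A^2}\mu .$$

PROOF. Write $z^i=z(s_i)_Y$, and let $Z(s)=Z^i$ on $[s_i,s_{i+1})$. The projection $\Pi^{i+1}$ is nonexpansive and fixes $z^{i+1}$. Together with (4.4), this gives

$$[Z^{i+1}-z^{i+1}]^2\le[Z^i-z^i]^2-2[Z^i-z^i,\ hD^i+z^{i+1}-z^i]+32h^2\mu^2+2[z^{i+1}-z^i]^2. \tag{4.12}$$

Given the tree and the preceding steps, the expectation of $hD^i+z^{i+1}-z^i$ is $\int_{s_i}^{s_{i+1}}N(s)\,ds$, where

$$N=\theta S(Z-v_Y)+(L_\mu v)_Y+\varphi(s,Y_\cdot,Z)+z'_Y .$$

As in (4.4), we have $(\mathbf E[N]^2)^{1/2}\le4\mu+\|z'\|$. Lemma 4.1 and $2A\le\mu$ yield

$$\sum_i\mathbf E[z^{i+1}-z^i]^2\le h\mu^2,\qquad\sum_i\int_{s_i}^{s_{i+1}}\|z(s)-z(s_i)\|^2ds\le h^2\mu^2 .$$

Sum (4.12) over $i$ and take expectations. In the term containing $N$, replace $z^i$ by $z(s)_Y$. By the Cauchy–Schwarz inequality, this costs at most $2h\mu(4\mu\sqrt T+\mu)$. Using (4.1), we obtain

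$$2\int_0^T\mathbf E[Z-z_Y,N]\,ds\le\mu^{-1}+44hT\mu^2\le\frac{45}\mu. \tag{4.13}$$

Now put $e=z-v$ and $c=Z-v_Y$, so that $Z-z_Y=c-e_Y$. By (4.2),

$$N=\theta Sc-(L_\mu e)_Y-((L-L_\mu)z)_Y+\big(\varphi(s,Y_\cdot,Z)-\varphi(s,Y_\cdot,z_Y)\big).$$

By monotonicity, the last term contributes a nonnegative amount to (4.13). This is the only place where the reaction is compared at two arguments.

For the first term, Lemma 3.1 gives

$$\theta\,\mathbf E[c-e_Y,Sc]\ge\tfrac\theta2\mathbf E[Sc,c]-\tfrac\theta2\mathbf E[Se_Y,e_Y]\ge\alpha\|\bar c\|_\mu^2-\tfrac12\|e\|_\mu^2 .$$

The second term contributes exactly $\|e\|_\mu^2-(e,\bar c)_\mu$. By (3.1) and (4.2), the integral of the third term is at most $\beta(|||\bar c|||+|||e|||)$ in absolute value, where $\beta^2=8A^2/\mu$. Therefore

$$\int_0^T(e,\bar c)_\mu\,ds\ge\tfrac12|||e|||^2+\alpha|||\bar c|||^2-\beta\big(|||\bar c|||+|||e|||\big)-\frac{45}{2\mu}.$$

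Since $z-v^+=e-\alpha\bar c$, it follows that

$$\begin{aligned}|||z-v^+|||^2&\le(1-\alpha)|||e|||^2-\alpha^2|||\bar c|||^2+2\alpha\beta\big(|||\bar c|||+|||e|||\big)+45\alpha/\mu\\&\le(1-\alpha/2)|||e|||^2+(1+2\alpha)\beta^2+45\alpha/\mu .\end{aligned}$$

Finally, $\alpha\le1/80$ and $A\ge1$, so the last two terms are together at most $10A^2/\mu$. ∎

## 5 Complexity estimates

### 5.1 Quasi-polynomial cost for monotone reactions

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let Assumptions 2.1 hold, let $x_0\in\Omega$, and let $0<\varepsilon\le\frac12$. Then a randomized algorithm approximates the value at $x_0$ of the solution of* (1.1)*, with root mean square error at most $\varepsilon$, in at most*

$$(d+m)\exp\big(C\log^3(B/\varepsilon)\big)$$

*operations.*

PROOF. By Section 2, it suffices to treat (2.1). Let $J=\lceil C_0\log(A/\varepsilon)\rceil$ with a large absolute constant $C_0$. Let $T$ be the smallest integer with $\rho(T-1)\le\varepsilon/(4A)$. Then $\mu\ge\max(T,2A)$, and on $[T-1,T]$ we have $a(s)\ge\rho(T)/2\ge\varepsilon/(60A)$.

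Start from $v_0=0$ and perform $n=80J(J+1)$ steps (4.5). By (3.1) and (4.2), $|||z|||^2\le4A^2$. Proposition 4.1 then gives

$$|||z-v_n|||^2\le4A^2e^{-J}+\frac{20A^2}{\alpha\mu}\le\frac{804(J+1)A^2}\mu. \tag{5.1}$$

Draw $s$ uniformly from $[T-1,T]$, draw $Y$ with law $\nu$, sample $v_n(s,Y)$, and divide the result by $a(s)$. Call this random vector $U$.

By (2.3), $|\mathbf Eu(x_0+\rho Y)-u(x_0)|\le A\rho^2\le\varepsilon/4$ on this interval. Using $L_\mu\ge\frac12$, we obtain

$$|\mathbf EU-u(x_0)|\le\frac\varepsilon4+\frac{60A}\varepsilon\sqrt2\,|||z-v_n|||\le\frac\varepsilon2,$$

provided $C_0$ is large enough. Since $|U|\le60A/\varepsilon$, the average of $\lceil(120A/\varepsilon^2)^2\rceil$ independent copies of $U$ has root mean square error at most $\varepsilon$.

Each sampler makes at most $2\mu^7$ calls to its predecessor and performs $(d+m)\mu^{O(1)}$ further operations. The total cost is therefore $(d+m)\mu^{O(n)}=(d+m)\exp(O(J^3))$. ∎

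### 5.2 Polynomial cost for power-type reactions

In this subsection we impose the following additional condition.

**Assumption 5.1.** There is a given constant $K\ge1$ such that, for all $x$ and whenever $|\xi-\xi'|\le|\xi-\xi''|$,

$$|q(x,\xi)-q(x,\xi')|\;|\xi-\xi''|\le K\big(q(x,\xi)-q(x,\xi'')\big)\cdot(\xi-\xi''). \tag{5.2}$$

We call such reactions *quasisymmetric*. The condition combines weak quasisymmetry with the angle condition studied by Kovalev [15]. It is preserved, with the same $K$, under sums, translations in $\xi$, multiplication by $\lambda(x)\ge0$, and addition of a source. In particular, it passes from $q$ to $f$.

**Remark 5.1** The map $q(\xi)=|\xi|^{\gamma-1}\xi$, $\gamma>0$, satisfies (5.2) with $K$ depending only on $\gamma$. Indeed, set $t=|\xi-\xi'|$. Then both $|q(\xi)-q(\xi')|$ and $(q(\xi)-q(\xi'))\cdot(\xi-\xi')/t$ are comparable to $(|\xi|+t)^{\gamma-1}t$, which increases with $t$. Hence Assumption 5.1 covers

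$$q(x,\xi)=\sum_i\lambda_i(x)\,|\xi-a_i(x)|^{\gamma_i-1}(\xi-a_i(x))-g(x),\qquad\lambda_i\ge0,$$

with finitely many distinct exponents $\gamma_i>0$. No restriction on dead cores is needed.

**Theorem 5.2** *For every $K$ there is a number $p=p(K)$ with the following property. Let Assumptions 2.1 and 5.1 hold, let $x_0\in\Omega$, and let $0<\varepsilon\le\frac12$. Then a randomized algorithm approximates the value at $x_0$ of the solution of* (1.1)*, with root mean square error at most $\varepsilon$, using an expected number of at most $(d+m)(B/\varepsilon)^p$ operations.*

We use a Sobolev inner product with a variable zeroth-order weight, in the spirit of variable preconditioning [14]. Its evaluation combines multilevel sampling [9, 10], thinning [16], and a backtracking device from noisy search [8].

#### 5.2.1 Properties of the reaction

We suppress $x$ in the notation. With the first unit vector $e_1$, let

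$$\sigma(\xi,r)=(f(\xi+re_1)-f(\xi))\cdot e_1,\qquad\operatorname{osc}(\xi,r)=\sup_{|e|\le r}|f(\xi+e)-f(\xi)| .$$

Put $\beta=\log_2(2K)$, $C_K=8K^3$, $\Theta=4K^4$ and $\vartheta=1/(32K^6)$.

**Lemma 5.1** (a) *If $t\ge1$, $|\xi'-\xi|\le tr$ and $r'\le tr$, then*

$$\sigma(\xi',r')\le\operatorname{osc}(\xi',r')\le C_Kt^\beta\sigma(\xi,r).$$

(b) *If $\omega=\Theta\sigma(\xi,r)/r$ and $|e|\le r$, then*

$$|\omega e-(f(\xi+e)-f(\xi))|\le(1-\vartheta)\omega r .$$

PROOF. (a) By (5.2), $\sigma\le\operatorname{osc}\le K\sigma$. Applying (5.2) at the midpoint of a segment gives $\operatorname{osc}(\xi,2r)\le2K\operatorname{osc}(\xi,r)$. Hence

$$\operatorname{osc}(\xi',r')\le2\operatorname{osc}(\xi,2tr)\le2(4t)^\beta K\sigma(\xi,r)=C_Kt^\beta\sigma(\xi,r).$$

(b) Let $g=f(\xi+e)-f(\xi)$ and $\sigma=\sigma(\xi,r)$. Then $|g|\le K\sigma$ and $g\cdot e\ge0$.

If $|e|<r/2$, then $|\omega e-g|^2\le(\frac14+\frac1{16})\omega^2r^2$, which suffices.

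If $|e|\ge r/2$, then (5.2) gives $Kg\cdot e\ge|e|\operatorname{osc}(\xi,r/2)\ge r\sigma/(4K)$. Therefore

$$|\omega e-g|^2\le\omega^2r^2\Big(1-\frac1{2K^2\Theta}+\frac{K^2}{\Theta^2}\Big)=(1-2\vartheta)\omega^2r^2 .\qquad∎$$

#### 5.2.2 The algorithm

Let $\delta_k=2A(1-\vartheta/4)^k$, and let $n$ be the first index with $\delta_n\le\varepsilon$. We construct functions $u_k$, starting from $u_0=0$. Simultaneously we construct unbiased estimators $D_k(x)$ of $w_k:=u_k-u_{k-1}$, and $U_k(x)$ of $u_k$. With an integer $M=M(K)$ to be fixed below, set

$$U_k=\sum_{l=1}^k\big(\text{average of }M^{k-l+1}\text{ independent copies of }D_l\big), \tag{5.3}$$

where all copies are independent.

At a point $x$, draw independent $U_1,U_2,\dots$ and form a *chain* of centres and radii. It starts from $(Z_0,r_0)=(0,\delta_0)$ and continues by

$$(Z_k,r_k)=\begin{cases}\big(U_k,\ \max(\delta_k,r_{k-1}/2)\big)&\text{if }|U_k-Z_{k-1}|\le3r_{k-1},\\ (Z_{k-1},\ 2r_{k-1})&\text{otherwise.}\end{cases}$$

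Define

$$F_k=f(x,Z_k),\qquad W_k=\tfrac12+\Theta\sigma(Z_k,r_k)/\delta_k,\qquad V_k=\mathbf EW_k,$$

and set $F_{-1}=0$, $W_{-1}=0$.

Consecutive radii differ by a factor of at most $2$, and $|Z_k-Z_{k-1}|\le3r_{k-1}\le6r_k$. By Lemma 5.1 (a), with $C_1=\frac43C_K6^\beta$, we have on every outcome

$$W_k\le C_1W_{k-1},\qquad W_{k-1}\le C_1W_k,\qquad|F_k-F_{k-1}|\le C_1W_k\delta_k\qquad(k\ge1). \tag{5.4}$$

The last two inequalities also hold for $k=0$, by (2.2). The same lemma shows that, for $k\le n$,

$$W_k\le\Lambda:=C_1^n\big(1+\Theta C_K(2A)^\beta\big).$$

Let $L_0=-\Delta+1$. The iteration is

$$(L_0+V_k)w_{k+1}=-(L_0u_k+\mathbf EF_k)=\mathbf E(F_{k-1}-F_k)+V_{k-1}w_k , \tag{5.5}$$

where $w_0=0$. The second equality follows from the preceding step.

To sample (5.5), start a walk at $X_0=x$. At each step it dies with probability $1/(\Lambda+1)$. Otherwise it moves by $\sqrt{2t}\,Y$, where $t$ is exponential with rate $\Lambda+1$. Its transition operator is $\mathcal K=\Lambda(\Lambda+L_0)^{-1}$, and the expected number of points $X_i$, $i\ge1$, is $\Lambda$.

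At each such point, draw a fresh chain and a uniform variable $\zeta\in(0,\Lambda)$. If $\zeta\le W_k$, stop and return

$$D_{k+1}(x)=\big(F_{k-1}-F_k+W_{k-1}\tilde D_k\big)/W_k . \tag{5.6}$$

Here $\tilde D_k$ is the average of $M$ new copies of $D_k(X_i)$, and $\tilde D_0=0$. If the walk dies, return $0$. Since

$$(L_0+V_k)^{-1}=\Lambda^{-1}\sum_{i\ge0}\big(\mathcal K(1-V_k/\Lambda)\big)^i\mathcal K,$$

we have $\mathbf ED_{k+1}=w_{k+1}$.

The chains are computed only as far as needed. If $\zeta>C_1^{k-l+1}W_{l-1}$ for some $1\le l\le k$, then $\zeta>W_k$ by (5.4). In that case the walk proceeds without computing $U_l,\dots,U_k$.

#### 5.2.3 Proof of Theorem 5.2

Put $\eta=\vartheta/8$, $\tau=7C_1$ and $p_0=\eta/(16C_K^2\,43^\beta)$. Choose an integer $M\ge2\tau^2/(p_0\eta^2)$. We prove by induction that, at every point,

$$|u_k-u|\le(1-\eta)\delta_k,\qquad\mathbf E|D_k|^2\le\tau^2\delta_k^2 . \tag{5.7}$$

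This holds for $k=0$, with $D_0=0$. Assume that it holds up to $k$. Then (5.3) gives

$$\mathbf E|U_j-u_j|^2\le2\tau^2\delta_j^2/M\le p_0\eta^2\delta_j^2\qquad(j\le k). \tag{5.8}$$

Thus, within one chain, the events $G_j=\{|U_j-u_j|\le\eta\delta_j\}$ are independent and have probability at least $1-p_0$. On $G_j$ we have $|U_j-u|\le\delta_j$.

*Recovery from bad samples.* Let

$$s_j=\max(r_j,|Z_j-u|),\qquad R_j=\frac{s_j^2}{r_j\delta_j}.$$

Then $R_j\ge s_j/\delta_j\ge1$ and $R_0=1$. On every outcome, $s_j\le4s_{j-1}$ and $r_j\ge r_{j-1}/2$, so $R_j\le43R_{j-1}$. On $G_j$ we have

$$R_j\le\max\big(1,\tfrac23R_{j-1}\big).$$

Indeed, if $U_j$ is accepted, then $s_j=r_j$ and $R_j=\max(1,r_{j-1}/(2\delta_j))$. If it is rejected, then $|Z_{j-1}-u|>2r_{j-1}$, so $s_j=s_{j-1}$ while the radius doubles. In both cases we use $\delta_{j-1}/\delta_j\le\frac43$.

Let $I_j=G_j\cap\{R_j=1\}$, let $I_0$ be the sure event, and put $m_j=\mathbf E(R_j^\beta;I_j^c)$. The two bounds on $R_j$ and independence give

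$$m_j\le\tfrac23m_{j-1}+p_0\,43^\beta(1+m_{j-1}).$$

Hence $m_j\le4p_0\,43^\beta\le\frac12$, and in particular $\mathbf P(I_j)\ge\frac12$. On $I_j$ we have $r_j=\delta_j$, $Z_j=U_j$ and $|Z_j-u|\le\delta_j$.

*Contraction.* By (2.1) and (5.5),

$$(L_0+V_k)(u_{k+1}-u)=\mathbf EQ,\qquad Q:=W_k(u_k-u)-(F_k-f(x,u)).$$

Let $\omega=W_k-\frac12$. On $I_k$, apply Lemma 5.1 (b) with $\xi=Z_k$ and $e=u-Z_k$. Since $|u_k-Z_k|\le\eta\delta_k$, this gives

$$|Q|\le\tfrac12\delta_k+(1-\vartheta+\eta)\,\omega\delta_k .$$

Let $\sigma^*=\sigma(u,\delta_k)$. Outside $I_k$, Lemma 5.1 (a) gives

$$|Q|\le\tfrac12\delta_k+(\Theta+1)C_KR_k^\beta\sigma^* .$$

On $I_k$ the same lemma gives $\sigma^*\le C_K\omega\delta_k/\Theta$. As $\mathbf P(I_k)\ge\frac12$, it follows that $\sigma^*\le2C_K\delta_k\mathbf E\omega/\Theta$. Since $4C_K^2m_k\le\eta$, we conclude that

$$\mathbf E|Q|\le\delta_k\big(\tfrac12+(1-\vartheta+2\eta)\mathbf E\omega\big)=\delta_k\big((1-\tfrac34\vartheta)V_k+\tfrac38\vartheta\big).$$

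The scalar operator $(L_0+V_k)^{-1}$ has a nonnegative kernel, and it maps both $V_k$ and $1$ to functions bounded by $1$. Therefore

$$|u_{k+1}-u|\le(1-\tfrac38\vartheta)\delta_k\le(1-\eta)\delta_{k+1}.$$

Further, $|w_k|\le3\delta_k$ and $M\ge\tau^2$, so $(\mathbf E|\tilde D_k|^2)^{1/2}\le4\delta_k$ at every point. By (5.4) and (5.6),

$$(\mathbf E|D_{k+1}|^2)^{1/2}\le5C_1\delta_k\le\tau\delta_{k+1}.$$

This proves (5.7). By (5.7) and (5.8), $U_n(x_0)$ has root mean square error at most $\delta_n\le\varepsilon$.

*Cost.* Let $c_k$ be the supremum over $x$ of the expected cost of $D_k(x)$, in units of $O(d+m)$ operations. At a visited point $X_i$, the estimator $U_l$ is computed with probability at most

$$C_1^{k-l+1}V_{l-1}(X_i)/\Lambda\le C_1^{2(k-l+1)}V_k(X_i)/\Lambda .$$

The expected sum of $V_k(X_i)/\Lambda$ along the walk is the probability of stopping, which is at most $1$. The decision to compute $U_l$ is independent of the random numbers that $U_l$ uses. Hence

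$$c_{k+1}\le\Lambda+1+Mc_k+\sum_{l=1}^kC_1^{2(k-l+1)}\Big(1+\sum_{j=1}^lM^{l-j+1}c_j\Big).$$

By induction, $c_k\le\Lambda(9MC_1^2)^k$. Since $n=O(\vartheta^{-1}\log(A/\varepsilon))$, both $\Lambda$ and the cost of $U_n$ in these units are bounded by a power of $A/\varepsilon$ that depends only on $K$. The reduction of Section 2 completes the proof. ∎

### 5.3 Concluding remarks

For monotone systems, the algebraic convergence of the plain Sobolev gradient iteration can be avoided without a mesh. The iteration of Section 4 contracts at a rate that depends only on the logarithm of the truncation frequency. Its cost is linear in the dimension and in the number of components.

These are complexity results. The constants are large, and we make no claim of practical efficiency. The bound of Theorem 5.1 is quasi-polynomial, and we have not proved a matching lower bound. Whether every monotone system admits polynomial cost remains open.

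Convexity of $\Omega$ was used only in Proposition 2.1. The Laplacian principal part is essential for the change of variables in Section 4.1, so variable diffusion coefficients would require a further idea.
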